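\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Steepest Descent for Ratio Cut Clustering Reaches a\\ Local Minimizer after $O(n\log n)$ Vertex Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bresson, Laurent, Uminsky and von Brecht introduced a steepest descent algorithm for the total variation relaxation of the ratio cut, and showed that its iterates accumulate at critical points. We prove that, when zero entries are treated as negative, the iterates become constant and the final clustering is a local minimizer of the energy. For any fixed step size, the clustering undergoes $O(n\log n)$ vertex moves in total on a graph with $n$ vertices, whatever the weights and the initial data. This order is sharp. With an explicit rule for the step sizes, the final clustering is reached in $O(n\log n)$ iterations, again for all weights, while $n-2$ iterations can be necessary under every rule.
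\end{abstract}

\section{Introduction}

A common way to split a data set into two clusters is to look for a balanced cut of its similarity graph. Let $V=\{1,\dots,n\}$, $n\ge2$, be the vertex set of a connected graph with weights $w_{i,j}=w_{j,i}\ge0$, and let $\cut(S)=\sum_{i\in S,\,j\notin S}w_{i,j}$. Call $S\subset V$ \emph{proper} if $S\ne\emptyset,V$. The ratio cut problem of Hagen and Kahng \cite{HK} reads
\begin{equation}\label{rc1}
\text{Minimize }\ \text{RatioCut}(S)=\frac{\cut(S)}{|S|}+\frac{\cut(S)}{|S^c|}\quad\text{over proper sets }S.
\end{equation}
Writing $m(f)$ for the mean of $f\in\real^n$, its tight continuous relaxation is
\begin{equation}\label{rc2}
\text{Minimize }\ E(f)=\frac{T(f)}{B(f)}=\frac{\frac12\sum_{i,j}w_{i,j}|f_i-f_j|}{\sum_i|f_i-m(f)|}\quad\text{over non-constant }f.
\end{equation}
Algorithms for relaxations of this kind go back to \cite{SB,HB}. Bresson, Laurent, Uminsky and von Brecht \cite{BLUB} proposed a steepest descent algorithm for \eqref{rc2}. Their main theorem states that every accumulation point of the iterates is a critical point of $E$, and that the accumulation points form a connected set. It gives no bound on the length of the computation, and a critical point need not be a local minimizer.

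The same authors studied the Cheeger cut and its local minima in \cite{BLUB2}. Jost, Setzer and Hein \cite{JSH} placed the algorithm of \cite{BLUB} in a larger family, and deduced finite termination of a variant from the fact that there are finitely many cuts. Shao and Yang \cite{SY} designed a different iteration for Cheeger-type cuts that reaches a local optimum in finitely many steps. The recent dual-norm power method \cite{LFT} converges along subsequences. For general fractional programs, convergence of the whole sequence, sometimes at a linear rate, is known for related proximal methods under Kurdyka--\L ojasiewicz assumptions \cite{BDL,ZZL}. To our knowledge, none of these works bounds the number of iterations, or the number of changes of the clustering, by a polynomial in $n$. We prove nearly linear bounds of both kinds for the algorithm of \cite{BLUB}, together with lower bounds.

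\subsection{Locally Optimal Cuts}

Let $P_0f=f-m(f)\ones$. For a proper set $S$ with characteristic function $\chi_S$, put
$$
v_S=2P_0\chi_S,\qquad E_S=E(\chi_S)=\frac{\cut(S)}{\ip{v_S}{\chi_S}}=\frac12\,\text{RatioCut}(S).
$$
The vector $v_S$ equals $2|S^c|/n$ on $S$ and $-2|S|/n$ on $S^c$. It is the gradient of $B$ at $\chi_S$. We call $S$ \emph{locally optimal} if $\chi_S$ is a local minimizer of $E$. By Lemma \ref{optimal} below, this is equivalent to
\begin{equation}\label{AL}
\cut(A)\ \ge\ E_S\ip{v_S}{\chi_A}=\cut(S)\left(\frac{|A\cap S|}{|S|}-\frac{|A\setminus S|}{|S^c|}\right)\qquad\text{for all }A\subset V.
\end{equation}
In other words, $S$ minimizes the quotient score relative to $S$ that underlies the cut improvement algorithm of Andersen and Lang \cite{AL}. We measure the failure of local optimality by the \emph{residual}
$$
\rho(S)=\dist\big(v_S,\ E_S^{-1}\partial T(\chi_S)\big),
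$$
where the distance is Euclidean. Since $S$ and $S^c$ describe the same clustering, the number of vertex moves needed to pass from one clustering to another is
$$
d(S,S')=\min\{|S\sd S'|,\ n-|S\sd S'|\}.
$$

\subsection{The Steepest Descent Algorithm}

Algorithm \ref{alg} is the algorithm of \cite{BLUB}, where the step size is a constant $c_k=c$. We allow it to vary. In \cite{BLUB} the sign of a zero entry of $f^k$ may be any number in $[-1,1]$. We always take it to be $-1$, so that the subgradient $P_0\,\text{sign}(f^k)$ is $v_{S_k}$ with $S_k=\{f^k>0\}$. This set is the clustering at step $k$. The inner ROF problem \cite{ROF} is solved exactly, as in \cite{BLUB}.

\begin{algorithm}[h]
\caption{Steepest descent for \eqref{rc2}, after \cite{BLUB}}
\label{alg}
\begin{algorithmic}
\STATE Input: $f^0$ with $m(f^0)=0$ and $\|f^0\|_2=1$, and step sizes $c_k>0$.
\FOR{$k=0,1,2,\dots$}
\STATE $S_k=\{i: f^k_i>0\},\quad v^k=v_{S_k},\quad \lambda_k=E(f^k)$
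\STATE $g^k=f^k+c_kv^k$
\STATE $h^k=\arg\min_u\{T(u)+\frac{\lambda_k}{2c_k}\|u-g^k\|_2^2\}$
\STATE $f^{k+1}=h^k/\|h^k\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our main result is Theorem \ref{main} in Section 2. If $c_k\ge c>0$, then $\cut(S_k)$ is nonincreasing and
\begin{equation}\label{headline}
\sum_{k\ge0}d(S_k,S_{k+1})\ \le\ 18\Big(1+\frac1c\Big)\,n\log_2n .
\end{equation}
So the average vertex changes cluster $O(\log n)$ times. For fixed $c$ and $0<\varepsilon\le1$, the residual is below $\varepsilon$ at all but $O(\varepsilon^{-1}n\log n)$ iterations. The iterates eventually become constant, and the final clustering is locally optimal. With the step sizes $c_k=\max\{1,1/\rho(S_k)\}$, which cost one more ROF problem per iteration, it is reached within $412\,n\log_2n$ iterations. None of these bounds depends on the weights. Section 3 shows that the order $n\log n$ in \eqref{headline} is attained, and that the iteration count is optimal up to a logarithmic factor.

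The proof uses three known tools: the description of the level sets of an ROF solution as minimum cuts \cite{Ch,CD}, the $L^1$-fidelity total variation energy of Chan and Esedo\=glu \cite{CE}, and the decomposition of a graph by recursive sparsest cuts \cite{KVV}. The first shows that the sets $S_k$ follow a minimizing movement in the spirit of \cite{ATW}. We use the second as a potential for this movement, and the third to bound the growth of the potential over all scales of the weights at once.

\section{Convergence}

Throughout this section $c_k\ge c>0$, the norm $\|\cdot\|$ is Euclidean, and
$$
b=2+\frac2c,\qquad L=n\log_2n .
$$
For a proper set $S$ we have $\|v_S\|^2=4|S||S^c|/n\in[2,n]$. Also $\ip{v_S}{u}\le B(u)$ for all $u$, with equality when $\{P_0u>0\}=S$.

Since $T$ is a seminorm, $\xi\in\partial T(u)$ if and only if $\ip{\xi}{u'}\le T(u')$ for all $u'$, with equality at $u'=u$. Such a $\xi$ has mean zero. By a \emph{level set} of $u$ we mean a set $\{u>\theta\}$ with $\theta\in\real$. We have $T(u)=\int\cut(\{u>\theta\})\,d\theta$, and $\ip{\xi}{u}=\int\ip{\xi}{\chi_{\{u>\theta\}}}\,d\theta$ when $m(\xi)=0$. Therefore
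\begin{equation}\label{subdiff}
\xi\in\partial T(u)\iff\ip{\xi}{\chi_A}\le\cut(A)\text{ for all $A\subset V$, with equality for the level sets of $u$.}
\end{equation}
In particular there are only finitely many distinct sets $\partial T(u)$. We let $\gamma$ be the smallest positive value of
$$
\dist\big(v_S,\ E_S^{-1}\partial T(u)\big),\qquad S\text{ proper},\ u\in\real^n .
$$
Positive values occur, for instance at $u=-\chi_S$. Note that $\rho(S)>0$ implies $\rho(S)\ge\gamma$.

\subsection{Estimates}

\begin{lemma}[Local optimality]\label{optimal}
For a proper set $S$ the following are equivalent: $S$ is locally optimal; $\rho(S)=0$; inequality \eqref{AL} holds.
\end{lemma}
\begin{proof}
Near $\chi_S$ we have $B(u)=\ip{v_S}{u}>0$. Hence $S$ is locally optimal if and only if $\chi_S$ is a local minimizer of the convex function $T-E_S\ip{v_S}{\cdot}$, which vanishes at $\chi_S$. This means $E_Sv_S\in\partial T(\chi_S)$, that is, $\rho(S)=0$. By \eqref{subdiff} this inclusion is equivalent to \eqref{AL}.
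\end{proof}

\begin{definition}[Stable sets]
Let $t>0$. A set $A\subset V$ is $t$-stable if
$$
t\cut(A)\le t\cut(A')+|A\sd A'|\qquad\text{for all }A'\subset V.
$$
\end{definition}

We associate with step $k$ the quantities
$$
\xi^k=\frac{\lambda_k}{c_k}(g^k-h^k),\qquad t_k=\frac1{b\lambda_k},\qquad
\delta_k=\sum_{i\in S_k\sd S_{k+1}}|v^k_i|=\ip{v^k}{\chi_{S_k}-\chi_{S_{k+1}}}.
$$
The minimizer $h^k$ is characterized by $\xi^k\in\partial T(h^k)$. In the next lemma, the decrease of the energy is from \cite[Lemma 1]{BLUB}, and the minimum cut property is an instance of the principle in \cite{Ch,CD}. We include the short proofs.

\begin{lemma}[Properties of one step]\label{step}
\
\begin{enumerate}
\item $m(h^k)=0$, $\|h^k\|\ge1$ and $\lambda_{k+1}\le\lambda_k$. In particular the algorithm is well defined, every $S_k$ is proper, and $t_k$ is nondecreasing.
\item The set $S_{k+1}$ minimizes
$$
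G_k(A)=\cut(A)+\lambda_k\sum_{i\in A\sd S_k}\pi^k_i,\qquad\text{where }\ \pi_i^k=|v^k_i|+\frac{|f_i^k|}{c_k}\le b,
$$
over all $A\subset V$. Consequently
\begin{equation}\label{cutdescent}
\cut(S_{k+1})+\lambda_k\delta_k\le\cut(S_k).
\end{equation}
\item Every level set of $h^k$ is $t_k$-stable.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $k$ from $f,g,h,v,\xi$ and $\lambda$.

(1.) Both $g$ and $\xi$ have mean zero, so $h$ does too. Since $\ip{\xi}{f}\le T(f)=\lambda\ip vf$,
$$
\ip hf=1+c_k\big(\ip vf-\ip{\xi}{f}/\lambda\big)\ge1,
$$
and thus $\|h\|\ge1$. From $\xi=\lambda v-\frac{\lambda}{c_k}(h-f)$ we get
$$
T(h)=\ip{\xi}{h}\le T(f)+\ip{\xi}{h-f}=\lambda\ip vh-\frac{\lambda}{c_k}\|h-f\|^2\le\lambda B(h).
$$

(2.) We have $S_{k+1}=\{h>0\}$, so $\ip{h}{\chi_A-\chi_{S_{k+1}}}\le0$ for every $A$. By \eqref{subdiff},
$$
\cut(A)-\cut(S_{k+1})\ge\ip{\xi}{\chi_A-\chi_{S_{k+1}}}\ge\frac{\lambda}{c_k}\ip{g}{\chi_A-\chi_{S_{k+1}}}.
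$$
Now $g_i=c_k\pi_i^k$ on $S_k$ and $g_i=-c_k\pi_i^k$ off $S_k$. Hence $G_k(A)=\cut(A)+\frac{\lambda}{c_k}\ip{g}{\chi_{S_k}-\chi_A}$, and the last display says that $G_k(A)\ge G_k(S_{k+1})$. The choice $A=S_k$ gives \eqref{cutdescent}.

(3.) The entries of $h$ lie in $[\min g,\max g]$. Otherwise, truncating $h$ to this interval would reduce $\|h-g\|$ without increasing $T$. Since $\max g-\min g\le2+2c_k$, it follows that $\|\xi\|_\infty\le b\lambda$. If $A$ is a level set of $h$ and $A'\subset V$, then \eqref{subdiff} gives
$$
\cut(A)-\cut(A')\le\ip{\xi}{\chi_A-\chi_{A'}}\le b\lambda|A\sd A'|. \qedhere
$$
\end{proof}

The next lemma is what removes the weights from our bounds. The recursive splitting and the charging of the smaller side are standard \cite{KVV}. Summing over all scales is reminiscent of the bound of Bencz\'ur and Karger on reciprocal edge strengths \cite{BK}.

\begin{lemma}[Cuts of stable sets]\label{stable}
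There is a function $\varphi(t)=\sum_j\alpha_j\chi_{(0,\beta_j]}(t)$, with at most $n-1$ terms and $\alpha_j,\beta_j>0$, such that
$$
\cut(A)\le\varphi(t)\ \text{ for every $t>0$ and every $t$-stable set }A,\qquad\text{and}\qquad\int_0^\infty\varphi(t)\,dt\le4L .
$$
\end{lemma}
\begin{proof}
Write $w(X,Y)$ for the total weight between disjoint sets $X$ and $Y$. For $K\subset V$ with $|K|\ge2$, choose a partition of $K$ into nonempty sets $K'$ and $K''$ that minimizes
$$
\frac{w(K',K'')}{\min\{|K'|,|K''|\}}.
$$
Let $\sigma(K)\ge0$ be the minimum, and let $r(K)$ be the size of the smaller part. Split $V$ in this way, then split the parts, and continue until only singletons remain. Let $\mathcal K$ be the family of the $n-1$ sets that are split. A vertex falls in the smaller part at most $\log_2n$ times, so $\sum_{K\in\mathcal K}r(K)\le L$. Define
$$
\varphi(t)=2\sum_{K\in\mathcal K:\ t\sigma(K)\le2}\sigma(K)\,r(K).
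$$
Sets with $\sigma(K)=0$ contribute nothing. Every other set contributes $4r(K)$ to the integral of $\varphi$, which is therefore at most $4L$.

Now fix $t$. Run the same recursion, but split a set $K$ only if $t\sigma(K)\le2$. This yields a partition of $V$ into cells, each of which is a singleton or has $\sigma(K)>2/t$. The total weight between different cells is at most $\varphi(t)/2$.

Let $A$ be $t$-stable, and let $A'$ be the union of the cells in which $A$ holds a strict majority. Then $\cut(A')\le\varphi(t)/2$, and
$$
|A\sd A'|=\sum_{\text{cells }K}\min\{|K\cap A|,|K\setminus A|\}\le\frac t2\sum_{\text{cells }K}w(K\cap A,K\setminus A)\le\frac t2\cut(A).
$$
Stability gives $\cut(A)\le\varphi(t)/2+\cut(A)/2$, as required.
\end{proof}

\begin{lemma}[Total movement and total descent]\label{total}
Every sequence generated by the algorithm satisfies
\begin{align}
\sum_{k\ge0}d(S_k,S_{k+1})&\le9bL,\label{movement}\\
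\sum_{k\ge0}\Big(1-\frac{\lambda_{k+1}}{\lambda_k}\Big)&\le5bL.\label{reldescent}
\end{align}
\end{lemma}
\begin{proof}
For $S\subset V$ and $t\ge0$, consider the potential
$$
F(S,t)=\min_{A\subset V}\big\{t\cut(A)+|A\sd S|\big\}.
$$
It is nonnegative, continuous and piecewise linear in $t$, and $F(S,0)=0$. Away from its breakpoints, its slope is $\cut(A)$ for a minimizer $A$. By the triangle inequality for $|\cdot\sd\cdot|$, every minimizer is $t$-stable. Lemma \ref{stable} then shows that
\begin{equation}\label{growth}
F(S,t')-F(S,t)\le\int_t^{t'}\varphi\qquad\text{for all $S$ and }0\le t\le t'.
\end{equation}
By Lemma \ref{step}(2), $\cut(S_{k+1})+\lambda_k\delta_k\le\cut(A)+b\lambda_k|A\sd S_k|$ for all $A$. Multiply by $t_k$, minimize over $A$, and use $F(S_{k+1},t_k)\le t_k\cut(S_{k+1})$. With $t_{-1}=0$ we obtain
\begin{equation}\label{potential}
F(S_{k+1},t_k)+\frac{\delta_k}{b}\ \le\ F(S_k,t_k)\ \le\ F(S_k,t_{k-1})+\int_{t_{k-1}}^{t_k}\varphi .
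\end{equation}
Summing over $k$ gives $\sum_k\delta_k\le4bL$.

When the clusters are unbalanced, $\delta_k$ can be much smaller than $d(S_k,S_{k+1})$, but the discrepancy telescopes. Indeed $2\delta_k=\ip{v^k}{v^k-v^{k+1}}$, so
$$
\|v^k-v^{k+1}\|^2=4\delta_k+\|v^{k+1}\|^2-\|v^k\|^2.
$$
On the other hand, with $H=|S_k\sd S_{k+1}|$,
$$
\|v^k-v^{k+1}\|^2=4H-\frac4n\big(|S_k|-|S_{k+1}|\big)^2\ge\frac{4H(n-H)}{n}\ge2\,d(S_k,S_{k+1}).
$$
As $\|v^k\|^2\le n$, we conclude that $\sum_kd(S_k,S_{k+1})\le2\sum_k\delta_k+n/2\le9bL$.

For \eqref{reldescent}, Lemmas \ref{step}(3) and \ref{stable} give
$$
T(h^k)=\int\cut(\{h^k>\theta\})\,d\theta\le(\max h^k-\min h^k)\,\varphi(t_k)\le B(h^k)\,\varphi(t_k).
$$
Thus $\lambda_{k+1}\le\varphi(t_k)$. The intervals $[t_k,t_{k+1})$ are disjoint, so at most $n-1$ of them contain one of the points $\beta_j$. Each of these indices $k$ contributes at most $1$ to \eqref{reldescent}. For any other $k$ we have $\varphi=\varphi(t_k)$ on $[t_k,t_{k+1})$, and
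$$
1-\frac{\lambda_{k+1}}{\lambda_k}=b\,(t_{k+1}-t_k)\lambda_{k+1}\le b\int_{t_k}^{t_{k+1}}\varphi .
$$
The sum is therefore at most $n-1+4bL\le5bL$.
\end{proof}

\subsection{Proof of convergence}

It remains to count the steps at which the clustering stays the same. By \eqref{cutdescent}, the cut decreases strictly whenever $S_{k+1}\ne S_k$. Hence, for each $S$, the indices $k$ with $S_k=S$ are consecutive.

\begin{definition}[Idle steps]
Step $k$ is idle at $S$ if $S_k=S_{k+1}=S$. Such a step is called
\begin{itemize}
\item high if $\lambda_k>2E_S$,
\item middle if $\lambda_k\le2E_S$ and $\lambda_{k+1}>E_S$,
\item low if $\lambda_k\le E_S$.
\end{itemize}
\end{definition}

Since $\lambda_k$ is nonincreasing, the steps of each kind at $S$ are consecutive. An idle step of none of these kinds has $\lambda_k>E_S\ge\lambda_{k+1}$, so there is at most one such step at each $S$.

\begin{lemma}[Number of idle steps]\label{idle}
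\
\begin{enumerate}
\item The whole sequence contains at most $10b^2L$ high steps.
\item Fix $S$ and $\bar c,\kappa>0$, and put $\eta=\bar c\kappa$. If every middle step at $S$ satisfies
\begin{equation}\label{hyp}
c_k\ge\bar c\qquad\text{and}\qquad\|\xi^k-E_Sv_S\|\ge\kappa E_S,
\end{equation}
then there are at most $2/\eta$ middle steps at $S$.
\item If every low step at $S$ satisfies \eqref{hyp}, then there are at most $1+2/\eta$ low steps at $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $S$, and put $\nu=\|v_S\|\ge1$, $e=v_S/\nu$ and $J(u)=T(u)-E_S\ip{v_S}{u}$. When $S_k=S$, write $f^k=a_ke+p^k$ with $p^k\perp e$. Then
$$
a_k=B(f^k)/\nu\in(0,1],\qquad J_k:=J(f^k)=\nu a_k(\lambda_k-E_S).
$$
Let step $k$ be idle at $S$, and put $\tau_k=c_k/\lambda_k$ and $y^k=\xi^k-E_Sv_S$. As $S$ is a level set of $h^k$, \eqref{subdiff} gives $\ip{y^k}{\chi_S}=0$. Also $m(y^k)=0$, so $y^k\perp e$. The identity $h^k=f^k+c_kv_S-\tau_k\xi^k$ therefore splits into orthogonal parts:
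\begin{equation}\label{split}
h^k=\tilde a_ke+\tilde p^k,\qquad\tilde a_k=a_k+\tau_k\nu(\lambda_k-E_S),\qquad\tilde p^k=p^k-\tau_ky^k .
\end{equation}
Since $f^{k+1}=h^k/\|h^k\|$ and $\|h^k\|\ge1$,
\begin{equation}\label{normalize}
0<a_{k+1}\le\tilde a_k,\qquad\|p^{k+1}\|\le\|\tilde p^k\|,\qquad J(h^k)=\|h^k\|J_{k+1}=\nu\tilde a_k(\lambda_{k+1}-E_S).
\end{equation}
Finally, $\xi^k\in\partial T(h^k)$ implies $J(h^k)=\ip{y^k}{\tilde p^k}$ and $J_k\ge\ip{y^k}{p^k}$. Together with \eqref{split} this yields
\begin{align}
J(h^k)&\le J_k-\tau_k\|y^k\|^2,\label{Jdescent}\\
\|p^k\|^2-\|\tilde p^k\|^2&=2\tau_kJ(h^k)+\tau_k^2\|y^k\|^2.\label{pdescent}
\end{align}

(1.) At a high step, $\tilde a_k\ge a_k+c/2\ge(1+c/2)a_k$. By \eqref{normalize} and \eqref{Jdescent},
$$
\lambda_{k+1}-E_S\le\frac{J_k}{\nu\tilde a_k}\le\frac{\lambda_k-E_S}{1+c/2}.
$$
Hence $\lambda_k-\lambda_{k+1}\ge\frac{c}{2+c}(\lambda_k-E_S)\ge\frac{\lambda_k}{2b}$. The claim follows from \eqref{reldescent}.

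(2.) Consider $N$ consecutive middle steps at $S$, and let $\tau=\bar c/(2E_S)$. At each of them $\tau_k\ge\tau$ and $\tau\|y^k\|\ge\eta/2$. By \eqref{normalize} and \eqref{Jdescent},
$$
0<\tau J_{k+1}\le\tau J(h^k)\le\tau J_k-\eta^2/4 .
$$
So if $j$ of the $N$ steps come after step $k$, then $\tau J(h^k)\ge\tau J_{k+1}\ge j\eta^2/4$. Now \eqref{pdescent} gives
$$
\|p^k\|^2-\|p^{k+1}\|^2\ge(2j+1)\eta^2/4 .
$$
Summing over $j=0,\dots,N-1$ and using $\|p^k\|\le1$, we find $N^2\eta^2/4\le1$.

(3.) Consider $N$ consecutive low steps at $S$. Let $\tau=\bar c/E_S$ and $z_k=\nu(E_S-\lambda_k)=-J_k/a_k\ge0$. At each of these steps $\tau_k\ge\tau$ and $\tau\|y^k\|\ge\eta$. By \eqref{split} and \eqref{normalize},
$$
0<a_{k+1}\le\tilde a_k\le a_k-\tau z_k .
$$
In particular $\tilde a_k\le a_k\le1$, so \eqref{Jdescent} gives
$$
z_{k+1}=\frac{-J(h^k)}{\tilde a_k}\ge\frac{-J_k+\tau\|y^k\|^2}{a_k}\ge z_k+\tau\|y^k\|^2 .
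$$
If $j$ of the $N$ steps come before step $k$, it follows that $a_k-a_{k+1}\ge\tau z_k\ge j\eta^2$. Summing over $j$ gives $N(N-1)\eta^2/2\le1$, and so $N\le1+2/\eta$.
\end{proof}

Following \cite{BLUB}, we call $f$ a \emph{critical point} of $E$ if $E(f)v\in\partial T(f)$ for some $v\in\partial B(f)$.

\begin{theorem}[Convergence to a locally optimal cut]\label{main}
Run Algorithm \ref{alg} on a connected weighted graph, from any initial function, with step sizes $c_k\ge c>0$. Let $b=2+2/c$ and $L=n\log_2n$.
\begin{enumerate}
\item Whenever $S_{k+1}\ne S_k$ we have $\cut(S_{k+1})<\cut(S_k)$. Moreover
$$
\#\{k:S_{k+1}\ne S_k\}\ \le\ \sum_{k\ge0}d(S_k,S_{k+1})\ \le\ 9bL .
$$
\item For every $\varepsilon>0$,
$$
\#\{k:\rho(S_k)\ge\varepsilon\}\ \le\ 40\,bL\Big(b+\frac1{c\varepsilon}\Big).
$$
\item There is an index $k_*\le40\,bL\big(b+\frac1{c\gamma}\big)$ such that $f^k=f^{k_*}$ for all $k\ge k_*$. The function $f^{k_*}$ is a critical point, the set $S_{k_*}$ is locally optimal, and $E(\chi_{S_{k_*}})=E(f^{k_*})\le E(f^0)$.
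\item Suppose that $c_k=\max\{1,1/\rho(S_k)\}$ when $\rho(S_k)>0$, and $c_k=1$ otherwise. Then $S_k$ equals the locally optimal set $S_{k_*}$ for all $k\ge412L$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1.) If $S_{k+1}\ne S_k$, then $\delta_k>0$ and the cut decreases strictly by \eqref{cutdescent}. In particular $S_{k+1}\ne S_k^c$, so $d(S_k,S_{k+1})\ge1$. Now apply \eqref{movement}.

\medskip\noindent
(2.) Let $S$ be a set with $\rho(S)>0$ that occurs in the sequence, and suppose that $c_k\ge\bar c$ whenever $S_k=S$. At an idle step at $S$ we have $\xi^k\in\partial T(h^k)\subset\partial T(\chi_S)$ by \eqref{subdiff}. Thus \eqref{hyp} holds with $\kappa=\rho(S)$. We count the middle steps, the low steps, at most one further idle step, and the step that leaves $S$. By Lemma \ref{idle},
\begin{equation}\label{run}
\#\{k:\ S_k=S\text{ and step $k$ is not high}\}\le3+\frac4{\bar c\,\rho(S)} .
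\end{equation}
This applies with $\bar c=c$, and there are finitely many high steps, so the sequence does leave $S$. By (1.), at most $9bL$ sets with positive residual occur. Therefore
\begin{equation}\label{count}
\#\{k:\rho(S_k)\ge\varepsilon\}\le10b^2L+9bL\Big(3+\frac4{c\varepsilon}\Big),
\end{equation}
which implies the claim because $b\ge2$.

\medskip\noindent
(3.) Apply \eqref{count} with $\varepsilon=\gamma$. It shows that a set $S$ with $\rho(S)=0$ is reached. By Lemma \ref{optimal}, $S$ is locally optimal, and $E_S\ip{v_S}{u}\le T(u)$ for all $u$. In particular $\lambda_k\ge E_S$ whenever $S_k=S$. There are two cases for such an index $k$.

If $\lambda_k=E_S$, then $\lambda_kv^k\in\partial T(f^k)$, so $f^k$ is a critical point. Since $\lambda_kv^k=\frac{\lambda_k}{c_k}(g^k-f^k)$, the function $f^k$ satisfies the condition that characterizes $h^k$. The sequence is thus constant from index $k$ on.

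If $\lambda_k>E_S$, then \eqref{cutdescent} and \eqref{AL} give
$$
\lambda_k\delta_k\le\cut(S)-\cut(S_{k+1})\le E_S\ip{v_S}{\chi_S-\chi_{S_{k+1}}}=E_S\delta_k .
$$
Hence $\delta_k=0$ and $S_{k+1}=S$. So in both cases the sequence never leaves $S$.

At a middle step at $S$ we have $T(h^k)>E_S\ip{v_S}{h^k}$, so $E_Sv_S\notin\partial T(h^k)$. By the definition of $\gamma$, \eqref{hyp} holds with $\bar c=c$ and $\kappa=\gamma$. Apart from high steps, there are therefore at most $1+2/(c\gamma)$ steps at $S$ with $\lambda_k>E_S$. Let $k_*$ be the first index with $S_k=S$ and $\lambda_k=E_S$. Adding up all high steps, the steps counted by \eqref{run}, and these last steps, we get
$$
k_*\le10b^2L+9bL\Big(3+\frac4{c\gamma}\Big)+1+\frac2{c\gamma}\le40\,bL\Big(b+\frac1{c\gamma}\Big).
$$

\medskip\noindent
(4.) Here we may take $c=1$ and $b=4$, and \eqref{run} applies with $\bar c=1/\rho(S)$. The number of indices with $\rho(S_k)>0$ is at most $160L+36L\cdot7=412L$. We saw in (3.) that the first set with zero residual is the final one.
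\end{proof}

\begin{remark}[Computing the step size]
Let $T_S$ be the total variation of the graph with the edges between $S$ and $S^c$ deleted, and let $\zeta_i=\sum_jw_{i,j}(\chi_S(i)-\chi_S(j))$. Then $\partial T(\chi_S)=\zeta+\partial T_S(0)$. By Moreau's decomposition, $\rho(S)$ is the Euclidean norm of
$$
\arg\min_u\Big\{T_S(u)+\frac{E_S}2\big\|u-(v_S-\zeta/E_S)\big\|^2\Big\}.
$$
The rule in Theorem \ref{main}(4) thus finds and certifies a locally optimal cut by solving $O(n\log n)$ ROF problems.
\end{remark}

\begin{remark}[Integer weights]
If the weights are integers with $\sum_{i<j}w_{i,j}=W$, then $\gamma\ge4/(n^{3/2}W)$. To see this, suppose that $E_Sv_S\notin\partial T(u)$. Then $E_Sv_S$ violates one of the conditions in \eqref{subdiff} at some set $A$. By the formula in \eqref{AL}, the violation is at least $1/(|S||S^c|)$. So $|\ip{\xi-E_Sv_S}{P_0\chi_A}|\ge1/(|S||S^c|)$ for every $\xi\in\partial T(u)$. The bound follows from $\|P_0\chi_A\|\le\sqrt n/2$ and $|S||S^c|E_S\le nW/2$. By Theorem \ref{main}(3), any constant step size $c\ge n^{3/2}W$ makes the iterates themselves constant after $O(n\log n)$ iterations.
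\end{remark}

\begin{remark}[The limit is generically binary]
Fix the edge set of the graph, and let $S=S_{k_*}$. Since $E_Sv_S\in\partial T(f^{k_*})$, every level set $A$ of $f^{k_*}$ gives equality in \eqref{AL}. If $f^{k_*}$ takes more than two values, one such $A$ is proper and different from $S$ and $S^c$. The graph is connected, so $A$ and $S$ cut different sets of edges, and the equality is a nontrivial linear equation in the edge weights. For weights outside finitely many hyperplanes, $f^{k_*}$ is therefore the binary local minimizer $v_S/\|v_S\|$, for every initial function.
\end{remark}

\section{Examples}

We first note that the treatment of zero entries matters. On the path with three vertices and unit weights, the convention $\text{sign}(0)=0$ makes $(1,0,-1)/\sqrt2$ a fixed point. Its energy is $1$, while the energies of the cuts are $3/4$ and $3/2$. So Theorem \ref{main}(3) fails under that convention.

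The next two families of graphs show how little room there is in Theorem \ref{main}.

\begin{theorem}[Lower bounds]\label{lower}
\
\begin{enumerate}
\item For every $n\ge3$ there are a weighted path on $n$ vertices and an initial function such that, for all step sizes $c_k>0$, no set $S_k$ with $k<n-2$ is locally optimal.
\item Fix $c>0$, let $b=2+2/c$, and fix an integer $q\ge4b+3$. For every $D\ge3$ there are a weighted graph on $n=2q^D$ vertices and an initial function such that, for all step sizes $c_k\ge c$,
$$
\sum_{k\ge0}d(S_k,S_{k+1})\ \ge\ \frac n{2q}\Big\lfloor\frac{D-1}2\Big\rfloor .
$$
For fixed $q$ the right side has order $n\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1.) Give the edge $\{s,s+1\}$ the weight $\omega_s=(2n)^{-s}$. Write $[s]=\{1,\dots,s\}$ and choose $f^0$ with $S_0=[1]$. For $s\le n-2$ the set $[s]$ is not locally optimal: $A=[s+1]$ violates \eqref{AL}, because $\omega_{s+1}<\omega_s(1-\frac1{n-s})$. It suffices to show that $S_k=[s]$, with $s\le n-2$, implies that $S_{k+1}$ is $[s]$ or $[s+1]$.

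Following the path from a maximum of $f^k$ to the vertex $s+1$ gives $T(f^k)\ge\omega_s\max f^k$. Also $B(f^k)=2\sum_{i\le s}f_i^k\le2s\max f^k$. Hence $\lambda_k\ge\omega_s/(2s)$, and for $i>s$,
$$
\lambda_k\pi^k_i\ge\lambda_k\frac{2s}n\ge\frac{\omega_s}n>\omega_{s+1}.
$$
Intersecting a set with $[s+1]$ raises its cut by at most $\omega_{s+1}$. Since $S_{k+1}$ minimizes $G_k$, a fact valid for any $c_k>0$, we get $S_{k+1}\subset[s+1]$. If $S_{k+1}\ne[s]$, then $\cut(S_{k+1})<\omega_s$, so none of the first $s$ edges is cut. As $S_{k+1}$ is nonempty, it equals $[s+1]$.

\medskip\noindent
(2.) \emph{The graph.} We arrange $V$ in nested blocks. The only block of level $D+1$ is $V$, and it consists of two blocks of level $D$. For $1\le j\le D$, a block of level $j$ consists of $q$ blocks of level $j-1$, its children. Blocks of level $0$ are single vertices. Two distinct vertices are joined with weight $\omega_j=(4bn^3)^{-j}$, where $j$ is the lowest level of a block containing both.

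Give the two blocks of level $D$ opposite signs. Going down, give $q-1$ children of each block the sign of that block, and give the remaining child the opposite sign. For $0\le j\le D$ let $R_j$ be the union of the positive blocks of level $j$. By symmetry $|R_j|=n/2$. For $1\le j\le D$, say that a set has \emph{type $j$} if on each block of level $j$ it agrees with $R_{j-1}$ or with $R_j$. Choose $f^0$ with $S_0=R_0$, which has type $1$.

Let $S$ have type $j\le D-1$. Then $S$ is a union of blocks of level $j-1$, and in each block of level $j$ it differs from $R_j$ on at most one child. Since $q\ge11$, this has the following consequences.
\begin{itemize}
\item[(a)] $n/4\le|S|\le3n/4$.
\item[(b)] On a block $Q$ of level $i\in\{j,j+1\}$, the sets $S$ and $R_i$ differ in at most $2|Q|/q$ vertices.
\item[(c)] Each of $S$ and $S^c$ occupies a fraction at least $(q-1)/q^2\ge1/(2q)$ of every block of level $j+1$.
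\end{itemize}
Such a set is not locally optimal. Indeed, for $A=R_{j+1}$ the left side of \eqref{AL} is at most $n^2\omega_{j+2}$. By (a)--(c), the right side is at least $(1-8/q)\cut(S)\ge\omega_{j+1}/4$, which is larger.

\emph{One step.} Suppose that $S=S_k$ has type $j\le D-1$. We claim that $A=S_{k+1}$ has type $j$ or $j+1$. Write $\lambda=\lambda_k$. By (a), each vertex of $A\sd S$ pays a penalty between $\lambda/2$ and $b\lambda$ in $G_k$. By (c), a vertex where $|f^k|$ is largest is joined to the other cluster by an edge of weight at least $\omega_{j+1}$. Hence $\lambda\ge\omega_{j+1}/n>2n^2\omega_{j+2}$. Put $\ell=j$ if $\lambda>2n^2\omega_{j+1}$, and $\ell=j+1$ otherwise. In both cases
\begin{equation}\label{weak}
n^2\omega_{\ell+1}<\lambda/2 .
\end{equation}
Moreover, $A$ is a union of blocks of level $\ell-1$. This is trivial if $\ell=1$. If $\ell=j\ge2$, it follows from $\cut(A)\le\cut(S)\le n^2\omega_j<\omega_{j-1}$. If $\ell=j+1$, it follows from
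$$
\cut(A)\le G_k(\emptyset)\le b\lambda n\le2bn^3\omega_{j+1}<\omega_j .
$$

Fix a block $K$ of level $\ell$. By \eqref{weak}, the edges leaving $K$ have total weight less than $\lambda/2$. Since $A$ minimizes $G_k$, no change of $A$ inside $K$ can lower the penalty by $\lambda/2$ or more without raising the weight cut inside $K$. Next, let $Q$ be a block of level $i\in\{j,j+1\}$ on which $A$ agrees with $R_i^c$. By (b), replacing $A$ with $R_i$ on $Q$ lowers the penalty by at least
\begin{equation}\label{majority}
\frac\lambda2\cdot\frac{(q-2)|Q|}q-b\lambda\cdot\frac{2|Q|}q=\frac\lambda2\,(q-2-4b)\,\frac{|Q|}q\ \ge\ \frac\lambda2 .
\end{equation}
If $\chi_A$ is constant on $K$, then \eqref{majority} with $Q=K$ shows that $A$ agrees with $R_\ell$ on $K$.

Otherwise $A$ contains $x$ children of $K$, with $1\le x\le q-1$. Since $x(q-x)\ge q-1$, it cuts at least as much weight inside $K$ as $R_{\ell-1}$ does. If $\ell=j$, replacing $A$ with $S$ on $K$ does not raise the weight cut inside $K$, and removes the whole penalty there. So $A$ agrees with $S$ on $K$. If $\ell=j+1$, replacing $A$ with $R_j$ on $K$ does not raise the weight cut inside $K$, and gains at least $\lambda/2$ on each child that changes, by \eqref{majority}. So $A$ agrees with $R_j$ on $K$. In every case $A$ has type $\ell$, which proves the claim.

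\emph{Counting the moves.} By Theorem \ref{main}, the sequence reaches a locally optimal set. The claim then provides indices $k_1<\dots<k_D$ such that $S_{k_j}$ has type $j$. A set of type $j+2$ is a union of blocks of level $j+1$, so (c) gives $d(S_{k_j},S_{k_{j+2}})\ge n/(2q)$ for $j\le D-2$. Summing over odd $j$ and using the triangle inequality for $d$ completes the proof.
\end{proof}

For each fixed step size, the order $n\log n$ for the number of vertex moves is thus optimal. Under the rule of Theorem \ref{main}(4), the worst-case number of iterations needed to reach the final clustering lies between $n-2$ and $412\,n\log_2n$. We do not know whether the logarithm is needed in this last bound.

\end{document}
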